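\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Competitive Privacy: A Short Proof of the Two-RTO Gaussian Rate-Distortion-Leakage Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two regional transmission organizations (RTOs) that exchange measurements improve their state estimates, but each also learns about the state of the other. For a memoryless scalar Gaussian model with squared-error distortion, Sankar, Kar, Tandon, and Poor characterized the resulting tradeoff among rate, distortion, and leakage. A short, self-contained proof of their theorem is given here, with a misprint in the zero-rate case corrected. One application of the data processing inequality shows that, for any block length and any number of rounds, the excess leakage of a code lies between zero and its excess rate. This yields both converse bounds. It also shows that rate-optimal codes are leakage-optimal, so the leakage of a coding scheme never has to be computed. The optimal rate is achieved by an argument that compares the volumes of two balls.
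\end{abstract}

\section{Introduction}

Neighboring parts of a power grid are physically coupled, and so the measurements of one regional transmission organization (RTO) depend on the state of the next. This coupling makes it useful for RTOs to share data. It also means that an RTO cannot in general help a competitor without revealing something about its own state.

\textit{Competitive Privacy}: Sankar, Kar, Tandon, and Poor \cite{SKTP} posed this conflict as an interactive source coding problem. For two RTOs with Gaussian states, their main theorem gives the least rate and the least leakage at each RTO as functions of the distortion required by the other. The model was extended to many agents in \cite{SP}, and the theorem is quoted as the basis of the game-theoretic study in \cite{BSP}.

The only earlier proof known to us is the one outlined in \cite{SKTP}. It bounds the rate and the leakage from below by two separate single-letterization arguments. It then applies Wyner-Ziv coding \cite{WZ,Wyner}, with typical sequences and binning, and identifies the leakage of the code with that of its test channel. This last step needs a further argument, since a codeword is not the output of a memoryless channel.

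\textit{Rate vs.\ Leakage}: It is known that the rate wasted by a source code is related to a relative entropy. Zamir and Feder \cite{ZF} used this to show that the noise of good lattice quantizers is nearly Gaussian. Schieler and Cuff \cite{SC} showed that good rate-distortion codes approximate the backward test channel. We apply the same idea to leakage. The excess leakage turns out to be a relative entropy too, and it is obtained from the one for the rate by passing both distributions through one channel.

\textit{Contributions}: For the two-RTO Gaussian model, this observation gives
\[
0\le\text{excess leakage}\le\text{excess rate},
\]
stated precisely in (\ref{key}). This single inequality replaces both converse arguments and the leakage analysis of the code. It needs no single-letterization, typicality, or entropy power inequality.

All that remains is to achieve the Gaussian Wyner-Ziv rate. This is classical \cite{Wyner}, but we include a short proof so that no coding theorem is assumed. Its ingredients are borrowed. The quantizer is the rejection-sampled dithered quantizer of Ling and Li \cite{LL}. The random labels and the decoding rule are an elementary form of those in the Poisson matching proof of Li and Anantharam \cite{LA}.

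Section \ref{SecMM} sets up the problem, Section \ref{SecMR} states and proves the theorem, and Section \ref{SecCR} concludes.

\section{Model and Metrics}\label{SecMM}

\subsection{Model}

We use the model of \cite{SKTP}. The states $X_1,X_2\sim\mathcal N(0,1)$ and the noises $Z_m\sim\mathcal N(0,\sigma_m^2)$, $m=1,2$, are independent, and
\[
Y_1=X_1+\alpha X_2+Z_1,\qquad Y_2=\beta X_1+X_2+Z_2,
\]
where $\alpha,\beta>0$. There are $n$ independent copies of these variables, and RTO $m$ observes $Y_m^n$. The variances and the covariance of $Y_1$ and $Y_2$ are
\[
V_1=1+\alpha^2+\sigma_1^2,\quad V_2=1+\beta^2+\sigma_2^2,\quad E=\alpha+\beta.
\]
As the formulas in \cite{SKTP} require, we assume that $\Delta\equiv V_1V_2-E^2>0$. This excludes only the case in which $\sigma_1=\sigma_2=0$ and $\alpha\beta=1$. Logarithms are to base $2$.

\subsection{Metrics}

Let $J_m$ be the list of all messages sent by RTO $m$, and let $\hat X_m^n$ be the estimate that RTO $m$ forms of its state.

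\textit{Utility}: The distortion at RTO $m$ is
\[
D_m=\tfrac1n\Ex\|X_m^n-\hat X_m^n\|^2.
\]

\textit{Privacy}: The leakages of the two states are
\[
L_1=\tfrac1nI(X_1^n;J_1,J_2,Y_2^n),\quad
L_2=\tfrac1nI(X_2^n;J_1,J_2,Y_1^n).
\]

\subsection{Communication Protocol}

A code consists of any finite number of rounds in which the RTOs speak in turn. Each message, and each final estimate, is a function of the local measurements and the earlier messages. The list $J_m$ ranges over a finite set of size $M_m$, and the rate of RTO $m$ is $R_m=n^{-1}\log M_m$.

\begin{definition}\label{DefA}
A tuple $(R_1,R_2,D_1,D_2,L_1,L_2)$ is achievable if, for every $\epsilon>0$ and all large $n$, some code has rates, distortions, and leakages that exceed the corresponding entries by at most $\epsilon$. Rate and leakage entries may be $+\infty$.
\end{definition}

The utility-privacy tradeoff region of \cite{SKTP} is obtained by dropping the two rates.

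\section{Main Results}\label{SecMR}

\subsection{Rate-Distortion-Leakage (RDL) Tradeoff}

Linear regression of the states on the measurements gives
\begin{subequations}\label{reg}
\begin{align}
X_1&=k_1Y_1+k_2Y_2+N_1,\label{reg1}\\
X_2&=l_1Y_1+l_2Y_2+N_2,\label{reg2}
\end{align}
\end{subequations}
where $(N_1,N_2)$ is centered Gaussian and independent of $(Y_1,Y_2)$, and
\begin{align*}
k_1&=(V_2-\beta E)/\Delta, & k_2&=(\beta V_1-E)/\Delta,\\
l_1&=(\alpha V_2-E)/\Delta, & l_2&=(V_1-\alpha E)/\Delta.
\end{align*}
The variances of $N_1$ and $N_2$ are
\begin{align*}
D_{\min,1}&=1-(\beta^2V_1+V_2-2\beta E)/\Delta,\\
D_{\min,2}&=1-(V_1+\alpha^2V_2-2\alpha E)/\Delta.
\end{align*}
Without communication, RTO $m$ attains the distortion $D_{\max,m}=\operatorname{var}(X_m|Y_m)=1-1/V_m$.

We also write
\[
Y_1=S+W,\qquad S=(E/V_2)Y_2,
\]
where $W\sim\mathcal N(0,s)$ is independent of $Y_2$ and $s=\Delta/V_2$. Taking variances given $Y_2$ in (\ref{reg}) yields
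\begin{subequations}\label{vars}
\begin{align}
D_{\min,1}+k_1^2s&=1-\beta^2/V_2>0,\label{var1}\\
D_{\min,2}+l_1^2s&=D_{\max,2}.\label{var2}
\end{align}
\end{subequations}

\begin{theorem}[{\cite[Theorem 2]{SKTP}, corrected}]\label{Thm}
A tuple is achievable if and only if $D_m\ge D_{\min,m}$, $R_m\ge R_m^*$, and $L_m\ge L_m^*$ for $m=1,2$, where $R_m^*$ and $L_m^*$ are as follows.

If $D_{\min,2}\le D_2<D_{\max,2}$, then
\begin{align}
R_1^*&=\frac12\log\frac{\Delta\, l_1^2}{V_2(D_2-D_{\min,2})},\label{R1}\\
L_1^*&=\frac12\log\frac{l_1^2}{l_1^2D_{\min,1}+k_1^2(D_2-D_{\min,2})}.\label{L1}
\end{align}

If $D_2\ge D_{\max,2}$, then
\begin{equation}
R_1^*=0,\qquad L_1^*=\frac12\log\frac{V_2}{V_2-\beta^2}.\label{zero1}
\end{equation}

If $D_{\min,1}\le D_1<D_{\max,1}$, then
\begin{align}
R_2^*&=\frac12\log\frac{\Delta\, k_2^2}{V_1(D_1-D_{\min,1})},\\
L_2^*&=\frac12\log\frac{k_2^2}{k_2^2D_{\min,2}+l_2^2(D_1-D_{\min,1})}.
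\end{align}

If $D_1\ge D_{\max,1}$, then
\begin{equation}
R_2^*=0,\qquad L_2^*=\frac12\log\frac{V_1}{V_1-\alpha^2}.\label{zero2}
\end{equation}
A zero denominator gives the value $+\infty$. One round of communication suffices for every achievable tuple.
\end{theorem}

\begin{remark}
In \cite{SKTP}, (\ref{zero1}) and (\ref{zero2}) are printed with $\beta$ and $\alpha$ in place of $\beta^2$ and $\alpha^2$. This is a misprint: the text there identifies these leakages as $I(X_1;Y_2)$ and $I(X_2;Y_1)$, which are the values above. At $D_2=D_{\max,2}$, the expressions (\ref{R1}) and (\ref{L1}) agree with (\ref{zero1}) by (\ref{vars}), unless $l_1=0$, when they are undefined. The same holds with the RTOs exchanged.
\end{remark}

\begin{IEEEproof}
By symmetry we consider $(R_1,L_1,D_2)$, and we combine the two directions at the end. We drop the superscript $n$, so that $X_m,Y_m,N_m,S,W$ are now vectors in $\mathbb R^n$.

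Let $T=(J_1,Y_2)$. By induction on the rounds, $J_2$ is a function of $T$. Hence so is $\hat X_2$, and $nL_1=I(X_1;T)$. Since $T$ is a function of the measurements, $(N_1,N_2)$ is independent of $(Y_1,T)$. Every code therefore has $D_2\ge D_{\min,2}$, $R_1\ge0$, and $nL_1\ge I(X_1;Y_2)$. If RTO 1 is silent, the last two bounds hold with equality and RTO 2 can attain $D_{\max,2}$. This gives (\ref{zero1}).

It remains to treat a target distortion in $[D_{\min,2},D_{\max,2})$. By (\ref{var2}), we then have $l_1\ne0$, and the target equals $D_{\min,2}+l_1^2d$ with $0\le d<s$. The values (\ref{R1}) and (\ref{L1}) become
\[
\rho(d)=\frac12\log\frac sd,\qquad
\lambda(d)=\frac12\log\frac1{D_{\min,1}+k_1^2d}.
\]

\textit{Excess leakage and excess rate}: Take any code with finite $D_2$. Define two functions $\hat Y_1$ and $\tilde X_1$ of $T$ by
\begin{equation}
\hat X_2=l_1\hat Y_1+l_2Y_2,\qquad \tilde X_1=k_1\hat Y_1+k_2Y_2,\label{est}
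\end{equation}
and let $\delta=\frac1n\Ex\|Y_1-\hat Y_1\|^2$. By (\ref{reg}),
\begin{align}
D_2&=D_{\min,2}+l_1^2\delta,\label{D2}\\
v\equiv\tfrac1n\Ex\|X_1-\tilde X_1\|^2&=D_{\min,1}+k_1^2\delta.\nonumber
\end{align}
Given $Y_2$, the vector $Y_1$ has a density while $\hat Y_1$ takes finitely many values. Thus $\delta>0$, and then $v>0$ by (\ref{var1}). We claim that
\begin{equation}
\boxed{\;0\le L_1-\lambda(\delta)\le R_1-\rho(\delta).\;}\label{key}
\end{equation}

Write $\KL$ for relative entropy. Inserting the Gaussian density in its definition and averaging over $T$, we get
\begin{align*}
\Gamma_Y&\equiv\Ex\,\KL\big(P_{Y_1|T}\,\big\|\,\mathcal N(\hat Y_1,\delta I_n)\big)\\
&=\tfrac n2\log(2\pi e\delta)-h(Y_1|T)\\
&=I(Y_1;J_1|Y_2)-n\rho(\delta),\\[3pt]
\Gamma_X&\equiv\Ex\,\KL\big(P_{X_1|T}\,\big\|\,\mathcal N(\tilde X_1,vI_n)\big)\\
&=\tfrac n2\log(2\pi ev)-h(X_1|T)\\
&=nL_1-n\lambda(\delta),
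\end{align*}
where we used $h(Y_1|Y_2)=\frac n2\log(2\pi es)$ and $h(X_1)=\frac n2\log(2\pi e)$. For each fixed value of $T$, the channel
\[
y\mapsto k_1y+k_2Y_2+N_1
\]
maps $P_{Y_1|T}$ to $P_{X_1|T}$, and it maps $\mathcal N(\hat Y_1,\delta I_n)$ to $\mathcal N(\tilde X_1,vI_n)$. Relative entropy is nonnegative, and it does not increase when both of its arguments pass through the same channel \cite{CT}. Hence $0\le\Gamma_X\le\Gamma_Y$. Since $I(Y_1;J_1|Y_2)\le H(J_1)\le nR_1$, this proves (\ref{key}).

\textit{Lower bounds on $R_1$ and $L_1$}: By (\ref{D2}), a code whose distortion exceeds the target by at most $\epsilon$ has $\delta\le d+\epsilon/l_1^2$. Both $\rho$ and $\lambda$ are nonincreasing, so (\ref{key}) gives
\[
R_1\ge\rho(d+\epsilon/l_1^2),\qquad L_1\ge\lambda(d+\epsilon/l_1^2).
\]
Letting $\epsilon\to0$ proves the converse, including the case $d=0$.

\textit{Upper bound on $R_1$}: Let $0<d<s$ and $R>\rho(d)$. We construct codes in which RTO 1 sends one of $M=\lfloor2^{nR}\rfloor$ messages and $\delta\le d+o(1)$ as $n\to\infty$. Put $\theta=1-d/s$ and $q=d/\theta$, so that
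\begin{equation}
(1-\theta)^2s+\theta^2q=d,\qquad (s+q)/q=s/d<2^{2R}.\label{par}
\end{equation}
Choose $p>s+q$ with $p/q<2^{2R}$. Let $\mathcal A$ be the ball of radius $\sqrt{nq}$ about $Y_1$, which RTO 1 knows. Let $\mathcal B$ be the ball of radius $\sqrt{np}$ about $S$, which RTO 2 knows.

Let $G_1,G_2,\ldots$ be uniformly random translates of the grid $\ell\mathbb Z^n$, where $\ell=3\sqrt{np}$. Give each grid a uniformly random label in $\{1,\ldots,M\}$. All these choices are independent of each other and of the sources. A grid has at most one point in each ball. Given the measurements, it hits $\mathcal A$ with probability $a=\operatorname{vol}(\mathcal A)/\ell^n$, and if it does, the point hit is uniform on $\mathcal A$. It hits $\mathcal B$ with probability $b=\operatorname{vol}(\mathcal B)/\ell^n$. The code is as follows.
\begin{itemize}
\item RTO 1 finds the first grid that hits $\mathcal A$, say at $U$, and sends its label.
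\item RTO 2 finds the first grid with this label that hits $\mathcal B$, say at $\hat U$. It sets $\hat Y_1=S+\theta(\hat U-S)$ and forms $\hat X_2$ by (\ref{est}).
\end{itemize}
Both searches end almost surely; on the exceptional null set, use any fixed outputs.

The vector $Q=U-Y_1$ is uniform on a centered ball and independent of $W$. We have
\[
\|U-S\|^2=\|W+Q\|^2\le\|W\|^2+2\langle W,Q\rangle+nq.
\]
The right side has mean $n(s+q)$. Its variance is $O(n)$, since $\operatorname{var}\|W\|^2=2ns^2$ and $\Ex\langle W,Q\rangle^2\le nsq$. Chebyshev's inequality gives $\Pr(U\notin\mathcal B)\to0$.

If $U\in\mathcal B$ and $\hat U\ne U$, then for some $j$ the grids $G_1,\ldots,G_j$ all miss $\mathcal A$, the grid $G_j$ hits $\mathcal B$, and $G_j$ has the same label as the later grid chosen by RTO 1. That choice does not depend on the labels, so the probability of this event is at most
\[
\sum_{j\ge1}(1-a)^{j-1}\frac bM=\frac b{aM}=\frac{(p/q)^{n/2}}M\to0.
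\]
Thus $\Pr(\hat U\ne U)\to0$.

When $\hat U=U$, the error $Y_1-\hat Y_1$ equals $(1-\theta)W-\theta Q$, and $\Ex\|(1-\theta)W-\theta Q\|^2\le nd$ by (\ref{par}). In all cases the error has norm at most $\|W\|+\sqrt{np}$, whose fourth moment is $O(n^2)$. By the Cauchy-Schwarz inequality,
\[
\tfrac1n\Ex\|Y_1-\hat Y_1\|^2\le d+O\big(\Pr(\hat U\ne U)^{1/2}\big)=d+o(1).
\]
Fixing grids and labels that do at least as well as this average gives the required deterministic code. By (\ref{D2}), it meets the target distortion up to $o(1)$.

\textit{Upper bound on $L_1$}: The function
\begin{equation}
\lambda(\delta)-\rho(\delta)=-\tfrac12\log\big(sk_1^2+sD_{\min,1}/\delta\big)\label{mono}
\end{equation}
is continuous and nondecreasing for $\delta>0$. By (\ref{key}), the codes just constructed therefore satisfy
\[
L_1\le R+\lambda(d)-\rho(d)+o(1).
\]
Letting $R\downarrow\rho(d)$ achieves $\rho(d)$ and $\lambda(d)$ together. For $d=0$, use the codes for arbitrarily small $d'>0$, noting that $\rho(d')\le\rho(0)$ and $\lambda(d')\le\lambda(0)$.

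Finally, run the codes for the two directions in the same round. Each message depends only on its sender's measurements, and $nL_1=I(X_1;J_1,Y_2)$. So the code from RTO 2 to RTO 1 does not affect $(R_1,L_1,D_2)$, and vice versa. All six values are thus achieved at once.
\end{IEEEproof}

\begin{remark}
The leakage bound did not use the structure of the code. Fix a target in $(D_{\min,2},D_{\max,2})$. By (\ref{key}) and (\ref{mono}), any code that meets the target with $R_1\le R_1^*+\eta$ has $L_1\le L_1^*+\eta$, whatever its block length. In this model, a rate guarantee for a practical Wyner-Ziv code is therefore also a privacy guarantee.
\end{remark}

\subsection{Illustration}

Consider the example of \cite{SKTP}, in which $\alpha=1$, $\beta=8$, $\sigma_1^2=0.05$, and $\sigma_2^2=1$. As $D_2$ grows from $D_{\min,2}\approx0.078$ to $D_{\max,2}=65/66$, the leakage $L_1^*$ falls from about $2.813$ bits to $\frac12\log33\approx2.522$ bits. The latter is the value (\ref{zero1}); the misprinted expression would give about $0.093$ bits, which no code attains. At $d=s/4$ we have $D_2\approx0.305$, $R_1^*=1$, and $L_1^*\approx2.728$. By (\ref{key}), every code with this distortion and with $R_1\le1.02$ leaks between $2.728$ and $2.749$ bits per sample.

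\section{Concluding Remarks}\label{SecCR}

We have derived the two-RTO Gaussian RDL tradeoff from one data processing inequality and one volume ratio. The reason that rate and leakage can be minimized together is visible in (\ref{key}). A code that wastes little rate leaves the receiver with a nearly Gaussian posterior for the sender's measurements, in normalized relative entropy. The posterior for the sender's state is then nearly Gaussian as well, and so its entropy is nearly the largest that its mean square error allows. The argument relies on the independent Gaussian residuals in (\ref{reg}) and on there being two parties. We make no claim for non-Gaussian states or for larger networks.

\end{document}
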